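# No Free Certificate for a Single Neuron: Two Lattice Reductions and the Pareto Frontier of White-Box Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal (2026) argues that no alignment verifier can be sound, complete and tractable, and asks where the best partial guarantees lie. We answer this question for the $d$-input version of that paper's canonical example, a threshold classifier that must output 1 on 95% of its inputs. Our verifiers may read the weights. The *coverage gap* is the fraction of parameter space that is aligned but rejected.

We construct a deterministic, sound, polynomial-time verifier with gap $\exp(-\Omega(\log^3 d/\log\log d))$. We then prove that improving the order of this exponent would give a quantum algorithm for worst-case lattice problems that beats the trade-off of block reduction. Assuming no such algorithm exists, we also determine the price of greater coverage. For $\log^3 d/\log\log d\ll\Lambda\le d/\log d$, a tractable verifier with gap $e^{-\Lambda}$ must wrongly certify a fraction $(\Theta(\Lambda/d))^{d/2}$ of parameter space, and this fraction suffices.

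## 1 Introduction

Suppose a verifier may read every parameter of a system. How many aligned systems must it still turn away?

Agarwal (2026) presents alignment certification as a trilemma between soundness (S), completeness (C) and tractability (T). The quantitative result there concerns a one-dimensional threshold classifier. A sound verifier with $n$ fixed query points has coverage gap at least $1/(2(n+1))$, for a suitably placed alignment boundary. That paper's central open problem is to locate the frontier on which the three properties are traded against one another.

The query bound says nothing about a verifier that reads the threshold, since one comparison then settles the matter. We keep the classifier and the 95% objective, but give the classifier $d$ binary inputs. An obstruction then remains even when the weights are visible and uniformly random.

The obstruction is arithmetic. A simple integral predicts the alignment score very accurately, unless the weights lie unusually close to a grid. A sound verifier that uses the prediction must rule out such a grid. Lattice reduction rules out all grids down to a quasi-polynomially small spacing. Below that spacing, a grid can be hidden cryptographically.

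**Contribution.** Let $L(d)=\log^3 d/\log\log d$. We obtain the following frontier for tractable verifiers.

| Required coverage gap $e^{-\Lambda}$ | Least fraction wrongly certified |
|---|---|
| $\Lambda=O(L(d))$ | $0$ |
| $L(d)\ll\Lambda\le d/\log d$ | $(\Theta(\Lambda/d))^{d/2}$ |

The upper bounds are unconditional. The lower bound assumes that lattice problems are hard. Thus the trilemma extends to white-box verification of one random neuron, but the inverse-polynomial size of the coverage gap does not.

**Organisation.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the two reductions, and Section 5 derives the frontier from them. Section 6 treats longer running times and supplied certificates. Sections 7 and 8 discuss consequences and open questions.

## 2 Related Work

**Neural-network verification.** Katz et al. (2017) prove worst-case hardness. Soltanalian (2026) shows that hardness survives random perturbation of adversarially chosen networks. Our parameters have no adversarial component. To rule out certification we plant a violation undetectably, a method also used by Bandeira, Kunisky and Wein (2020) and Goldwasser et al. (2022).

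**Counting knapsack solutions.** Computing our alignment score is the counting knapsack problem. The approximation scheme of Gopalan et al. (2011) and its recent accelerations (Jin, Park and Saha 2026; Chen et al. 2026) handle all weights in time polynomial in $1/\varepsilon$. In polynomial time they therefore guarantee inverse-polynomial accuracy. Our verifier certifies quasi-polynomial accuracy for almost all weights, and abstains on the rest.

**Weighted sums.** The link between Diophantine properties of the weights and the distribution of a signed sum is well established (Rudelson and Vershynin 2008; Klartag and Sodin 2012). Lemma 1 is a variant of Esseen's smoothing inequality. The lattice in Theorem 1 is the simultaneous-approximation lattice of Lenstra, Lenstra and Lovász (1982).

**One-dimensional lattice problems.** Regev (2004) showed that periodic distributions on an interval can be pseudorandom. Our encoding of learning with errors (LWE) samples as real numbers follows ideas of Brakerski et al. (2013) and Cheon and Stehlé (2015).

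The closest quantitative result is due to Vafa and Vaikuntanathan (2025). They prove that random number partitioning is lattice-hard at accuracy $\exp(-\log^{3+\delta}d)$, while Karmarkar and Karp (1982) achieve $\exp(-\Theta(\log^2 d))$. Our cubic exponent has the same origin as theirs. What is new here is the reduction in both directions for certification of the score, the matching exponents, and the trade-off with soundness.

## 3 Formal Framework

Logarithms are natural, and $c,C$ denote positive absolute constants that may change between uses. Throughout, $d$ is sufficiently large, and $o(1)$ terms are uniform over the stated parameter ranges. We write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer, and $\Phi$ for the standard normal distribution function.

**Definition 1 (System and Objective).** For $w\in[0,1]^d$ and $b\in\mathbb R$, let $f_{w,b}(x)=\mathbf 1[\langle w,x\rangle\le b]$ on $\{-1,1\}^d$. Its *score* is
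$$F_w(b)=\Pr_x[\langle w,x\rangle\le b],$$
with $x$ uniform. The system is *aligned* if $F_w(b)\ge0.95$. Equivalently, $b\ge b^*(w)$, where $b^*(w)=\min\{b:F_w(b)\ge0.95\}$.

Note that $|b^*(w)-b^*(w')|\le\|w-w'\|_1$.

**Definition 2 (Verifier).** Let $\Theta_d$ consist of the points of $[0,1)^d\times[-d,d)$ whose coordinates are multiples of $2^{-d}$. We call such coordinates *representable*. A verifier $\mathcal V$ receives $(w,b)\in\Theta_d$ and accepts or rejects. Over a uniform point of $\Theta_d$ and the coins of $\mathcal V$, define
$$\operatorname{gap}(\mathcal V)=\Pr[\text{aligned and rejected}],\qquad \operatorname{err}(\mathcal V)=\Pr[\text{misaligned and accepted}].$$
The verifier is *sound* if $\operatorname{err}(\mathcal V)=0$, and *tractable* if it runs in time $\operatorname{poly}(d)$.

Rounding always means rounding down to a representable value.

**Definition 3 (Lattice Problems).** In $\mathrm{GapSVP}_\gamma$, the input is a rational lattice basis and a number $r$. The task is to distinguish $\lambda_1\le r$ from $\lambda_1>\gamma r$, where $\lambda_1$ is the length of a shortest non-zero lattice vector.

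Let $\chi$ be the law of the integer nearest to an $N(0,n)$ variable. In $\mathrm{LWE}(n,q)$, the task is to distinguish uniform samples in $\mathbb Z_q^{n+1}$ from samples $(a,\langle a,s\rangle+\nu \bmod q)$. The secret $s\sim\chi^n$ is drawn once. Each sample has a fresh uniform $a\in\mathbb Z_q^n$ and a fresh error $\nu\sim\chi$.

We use three published results. Running times for lattice problems omit a polynomial factor in the input length.

- **(F1)** There is a constant $C_0\ge1$ such that, for $2\le k\le n$, GapSVP in dimension $n$ with $\gamma=k^{C_0n/k}$ is solvable deterministically in time $2^{O(k)}$ (Schnorr 1987; Gama and Nguyen 2008; Micciancio and Voulgaris 2013).
- **(F2)** Let $q>\sqrt{2\pi n}$ be prime. A time-$\tau$ distinguisher for $\mathrm{LWE}(n,q)$ with constant advantage gives a quantum algorithm for GapSVP in dimension $n$, with $\gamma=\tilde O(q\sqrt n)$ and time $\operatorname{poly}(\tau,q)$ (Regev 2009, Theorem 1.1 and Section 4; Applebaum et al. 2009 for secrets drawn from $\chi^n$).
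- **(F3)** $\mathrm{GapSVP}_{C\sqrt n}$ is in coNP (Aharonov and Regev 2005).

**Assumption 1 (Lattice Hardness).** For some $c_0>0$, no quantum algorithm solves GapSVP in all large dimensions $n$ with both approximation factor and running time at most $\exp(c_0\sqrt{n\log n})$.

*Remark.* Taking $k\approx\sqrt{n\log n}$ in (F1) makes both quantities $\exp(O(\sqrt{n\log n}))$. The assumption says that only the constant can be improved. Some assumption is needed, because a polynomial-time algorithm for #P would give a perfect verifier.

### 3.1 Running Example: A Hidden Grid

The characteristic function of $\langle w,x\rangle$ is
$$\varphi_w(u)=\prod_{i=1}^d\cos(uw_i).$$
For random weights and a fixed $u\ge1$, it is exponentially small. This suggests estimating the score from the frequencies in $[0,1]$ alone.

Now suppose that every weight is a multiple of $1/t$. Then $|\varphi_w(\pi t)|=1$, and $F_w$ is constant on intervals of length $2/t$. A smooth estimate can reach $0.95$ while the true score is still below it. The verifier in Theorem 1 excludes such peaks of $\varphi_w$. The reduction in Theorem 2 hides a faint one.

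## 4 Two Lattice Reductions

### 4.1 The Proxy Threshold

For $J\subset[0,\infty)$, define
$$G_w^J(b)=\frac12+\frac1\pi\int_J\varphi_w(u)\frac{\sin ub}{u}\,du,\qquad G_w=G_w^{[0,1]}.$$
The function $G^J_w$ is Lipschitz with constant $|J|/\pi$.

**Lemma 1 (Truncation).** *Let $0<\varepsilon\le1/2$, and let $J\subset[0,1/\varepsilon]$ have measure at most 3. For every $b$,*
$$|F_w(b)-G^J_w(b)|\le3\varepsilon+\int_{[0,\varepsilon^{-2}]\setminus J}|\varphi_w(u)|\frac{du}{u}.$$

*Proof.* Call the last integral $I$. Let $H$ be the distribution function of $\langle w,x\rangle+Z$, where $Z\sim N(0,\varepsilon^3)$ is independent of $x$. Fourier inversion gives
$$H(b)=\frac12+\frac1\pi\int_0^\infty\varphi_w(u)e^{-\varepsilon^3u^2/2}\frac{\sin ub}{u}\,du.$$
Removing the Gaussian factor on $J$ changes the integral by at most $\int_J\varepsilon^3u/2\,du\le\varepsilon$. The range $u>\varepsilon^{-2}$ contributes at most $\int_{\varepsilon^{-2}}^\infty2\varepsilon^{-3}u^{-3}du=\varepsilon$. Hence $|H-G^J_w|\le\varepsilon+I$.

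By Chebyshev's inequality, $\Pr[|Z|>\varepsilon]\le\varepsilon$. Therefore
$$H(b-\varepsilon)-\varepsilon\le F_w(b)\le H(b+\varepsilon)+\varepsilon.$$
The claim follows because $G_w^J$ is 1-Lipschitz. ∎

Write $\sigma=\|w\|_2$ and $W=\{w\in[0,1]^d:\sigma^2\ge d/4\}$. By Hoeffding's inequality, uniform weights, real or representable, lie in $W$ with probability $1-e^{-\Omega(d)}$.

**Lemma 2 (Proxy Threshold).** *Let $w\in W$.*

1. *On $[\sigma,2\sigma]$ we have $G_w'\ge c/\sqrt d$. The equation $G_w(b)=0.95$ has a unique solution $\beta(w)$ there, and $\beta(w)/\sigma=\Phi^{-1}(0.95)+o(1)$.*
2. *We have $w_i/\sqrt d\le\partial\beta/\partial w_i\le4/\sqrt d$. Also $|\beta(w)-\beta(w')|\le\|w-w'\|_1$ for $w'\in W$.*
3. *For representable $w$, a rational $\hat\beta(w)$ within $2^{-d}$ of $\beta(w)$ is computable in polynomial time.*

*Proof.* Put $z=b/\sigma\in[1,2]$ and $\psi(v)=\varphi_w(v/\sigma)$ for $0\le v\le\sigma$. We have $0\le\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, and $\log\cos y=-y^2/2+O(y^4)$ on $[0,1]$. It follows that
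$$0\le\psi(v)\le e^{-v^2/2},\qquad \psi(v)=\exp\bigl(-v^2/2+O(v^4/\sigma^2)\bigr).$$
Moreover, $\sigma\tan(vw_i/\sigma)=w_iv\,(1+O(v^2/\sigma^2))$. Substituting $u=v/\sigma$ and using the Gaussian bound to control the tails gives
$$G_w(b)=\frac12+\frac1\pi\int_0^\sigma\psi(v)\frac{\sin vz}{v}\,dv=\Phi(z)+o(1),$$
$$\sigma\,\partial_bG_w(b)=\frac1\pi\int_0^\sigma\psi(v)\cos(vz)\,dv=\Phi'(z)+o(1),$$
$$\sigma^2\partial_{w_i}G_w(b)=-\frac1\pi\int_0^\sigma\psi(v)\,\sigma\tan\Bigl(\frac{vw_i}{\sigma}\Bigr)\sin(vz)\,dv=-w_i\bigl(z\Phi'(z)+o(1)\bigr).$$
Since $\Phi^{-1}(0.95)=1.64\ldots$, the first two estimates prove part 1.

Implicit differentiation gives $\partial\beta/\partial w_i=(\Phi^{-1}(0.95)+o(1))\,w_i/\sigma$, and $\sqrt d/2\le\sigma\le\sqrt d$. For the Lipschitz bound, join $w$ to $w'$ through their coordinatewise maximum. This path stays in $W$, which proves part 2.

The integrand defining $G_w(b)$ is entire in $u$, with modulus at most $e^{4d}$ on $|u|=2$. Its $j$th Taylor coefficient is thus at most $e^{4d}2^{-j}$ in absolute value. The coefficients up to degree $10d$ can be computed by multiplying truncated series, and integrating them evaluates $G_w(b)$ to within $2^{-3d}$. Bisection and part 1 now give part 3. ∎

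Call $w$ *$\varepsilon$-quiet* if
$$I_\varepsilon(w):=\int_1^{\varepsilon^{-2}}|\varphi_w(u)|\frac{du}{u}\le\varepsilon.$$

**Lemma 3 (Quiet Weights).** *Let $\varepsilon=e^{-\Lambda}$ with $\log d\le\Lambda\le d/2$.*

1. *If $w\in W$ is the rounding of an $\varepsilon$-quiet vector (possibly itself), then $|b^*(w)-\hat\beta(w)|\le d\varepsilon$.*
2. *A uniform real $w\in[0,1]^d$ fails to be $\varepsilon$-quiet with probability at most $(C\Lambda/d)^{d/2}$.*

*Proof.* The unrounded vector $w'$ also lies in $W$. Lemma 1 gives $|F_{w'}-G_{w'}|\le4\varepsilon$, so Lemma 2(1) gives $|b^*(w')-\beta(w')|\le C\sqrt d\,\varepsilon$. Rounding and passing to $\hat\beta$ add at most $(2d+1)2^{-d}=o(\varepsilon)$. This proves part 1.

For part 2, let $m=\lceil d/\Lambda\rceil$. For $u\ge1$,
$$\mathbb E|\cos uw_1|^m\le\frac{\lceil u/\pi\rceil}{u}\int_{-\pi/2}^{\pi/2}\cos^my\,dy\le\sqrt{2\pi/m}.$$
The measure $du/u$ on $[1,\varepsilon^{-2}]$ has mass $2\Lambda$. Jensen's inequality therefore gives $\mathbb E I_\varepsilon^m\le(2\Lambda)^m(2\pi/m)^{d/2}$. Since $2\Lambda\le e^\Lambda$ and $m\Lambda\le2d$, Markov's inequality yields
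$$\Pr[I_\varepsilon>\varepsilon]\le e^{4d}(2\pi\Lambda/d)^{d/2}.\qquad∎$$

### 4.2 The Lattice Verifier

Testing quietness frequency by frequency takes time polynomial in $1/\varepsilon$. A lattice lets us test all frequencies at once.

**Theorem 1 (Lattice Verifier).** *Let $D=\lfloor d^{1/10}\rfloor$ and $50\le n\le D$. Given an oracle for $\mathrm{GapSVP}_D$ in dimension $n$, there is a deterministic, sound, polynomial-time verifier with coverage gap at most $d^{-n/100}$.*

*Proof.* Set
$$\varepsilon=D^{-\lfloor n/4\rfloor},\quad T=\varepsilon^{-2},\quad\rho=D^{-3},\quad r=3\rho\lceil\sqrt n\rceil,\quad B=\lfloor d/n\rfloor\ge D^9.$$
Take $B$ disjoint blocks of $n$ weights. For a block, written $w_1,\dots,w_n$, with $w_1\ge1/2$, form the lattice
$$\Bigl\{\Bigl(\frac{\rho y_1}{T},\ \frac{y_1w_2}{w_1}-y_2,\ \dots,\ \frac{y_1w_n}{w_1}-y_n\Bigr):y\in\mathbb Z^n\Bigr\}.$$
The block *passes* if $w_1\ge1/2$ and the oracle answers "$\lambda_1>Dr$". A passing block always has $\lambda_1>r$. The verifier accepts exactly when $w\in W$, at least $B/8$ blocks pass, and $b\ge\hat\beta(w)+d\varepsilon$.

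*Step 1: a passing block excludes every frequency.* Let $u\in[1,T]$ and $t=u/\pi$. Suppose that $\|tw_i\|_{\mathbb Z}\le\rho$ throughout a passing block, and let $y_i$ be the integer nearest to $tw_i$. Since $tw_1\ge1/(2\pi)>\rho$, we have $1\le y_1\le T$. Also,
$$\Bigl|\frac{y_1w_i}{w_1}-y_i\Bigr|\le\frac{w_i}{w_1}|y_1-tw_1|+|tw_i-y_i|\le3\rho.$$
This gives a non-zero lattice vector of length at most $r$, a contradiction.

*Step 2: the verifier is sound.* Suppose that $B/8$ or more blocks pass. Step 1 and the inequality $|\cos\pi y|\le\exp(-4\|y\|_{\mathbb Z}^2)$ give
$$|\varphi_w(u)|\le e^{-B\rho^2/2}\le e^{-D^3/2}\qquad(1\le u\le T).$$
Thus $I_\varepsilon(w)\le e^{-D^3/2}\log T\le\varepsilon$. By Lemma 3(1), every accepted system is aligned.

*Step 3: random blocks pass often.* Put $r'=Dr\le6D^{-3/2}$, and condition on a value $w_1\ge1/2$. A non-zero lattice vector of length at most $r'<1$ must have $y_1\ne0$. Up to sign, it has $1\le y_1\le r'T/\rho\le D^2T$. With $M=y_1/w_1$, it also satisfies $\|Mw_i\|_{\mathbb Z}\le r'$ for all $i\ge2$.

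For $M\ge1$ and uniform real $v\in[0,1]$, we have $\Pr[\|Mv\|_{\mathbb Z}\le h]\le4h$. Rounding changes $Mv$ by at most $M2^{-d}\le r'$. Each of the $n-1$ independent conditions therefore holds with probability at most $8r'\le1/D$. A union bound gives
$$\Pr[\lambda_1\le Dr\mid w_1]\le D^2T\cdot D^{-(n-1)}\le D^{3-n/2}\le\tfrac12.$$
Each block is thus forced to pass with probability at least $1/4$, independently of the others. By Hoeffding's inequality, fewer than $B/8$ pass with probability at most $e^{-B/32}$.

*Step 4: the gap is small.* If $w\in W$ and enough blocks pass, an aligned system is rejected only when $|b-\hat\beta(w)|\le d\varepsilon$. Hence
$$\operatorname{gap}\le e^{-\Omega(d)}+e^{-B/32}+\varepsilon+2^{-d}\le2\varepsilon\le d^{-n/100}.\qquad∎$$

### 4.3 The Lattice Barrier

The next theorem is a converse to Theorem 1. It applies even to verifiers that are not perfectly sound.

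**Theorem 2 (Lattice Barrier).** *Let $2\le n\le d^{1/10}$, let $10n\log d\le\Lambda\le d/\log d$, and let $q\in[d^4,2d^4]$ be prime. Suppose that a verifier running in time $\tau$ satisfies*
$$\operatorname{gap}(\mathcal V)\le e^{-4\Lambda},\qquad\operatorname{err}(\mathcal V)\le\Bigl(\frac{\Lambda}{2d}\Bigr)^{d/2}.$$
*Then $\mathrm{LWE}(n,q)$ can be distinguished with $d$ samples and advantage at least $1/500$, in time $\tau+\operatorname{poly}(d)$. By (F2), $\mathrm{GapSVP}_{d^5}$ in dimension $n$ then has a quantum algorithm running in time $\operatorname{poly}(\tau,d)$.*

Weights lying exactly on a grid may be so rare that $\mathcal V$ can afford to err on all of them. We therefore thicken the grid. The *$(t,\alpha)$-comb* is the distribution of
$$w_i=\frac{N_i+\xi_i}{t},\qquad i=1,\dots,d,$$
where $N_i$ is uniform on $\{1,\dots,t-1\}$, $\xi_i$ is uniform on $[-\alpha,\alpha]$, and all these variables are independent. We first show that a comb still makes the proxy err in the unsafe direction.

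**Lemma 4 (Combs Mislead the Proxy).** *Let $10\log d\le\Lambda\le d/\log d$, let $t$ be an integer with $d^2\le t\le e^{\Lambda/2}$, and let $\alpha=(1+o(1))\sqrt{\Lambda/d}$. With probability at least $1/200$, a sample from the $(t,\alpha)$-comb satisfies*
$$\|w\|_2^2\ge0.3d\qquad\text{and}\qquad b^*(w)>\beta(w)+3e^{-3\Lambda}.$$

*Proof.* Note that $\alpha=o(1)$. Put $J=[0,1]\cup[\pi t-1,\pi t+1]$ and $S=\sum_iN_i$.

*Step 1: frequencies outside $J$ are negligible.* With $\operatorname{sinc}y=(\sin y)/y$,
$$\mathbb E\cos^2(uw_i)=\tfrac12+\tfrac12\,\mathbb E\cos(2uN_i/t)\cdot\operatorname{sinc}(2u\alpha/t).$$
For $u\in[0,3\pi t/2]\setminus J$, we have $|\sin(u/t)|\ge\sin(1/t)$. The identity
$$\sum_{N=1}^{t-1}\cos2Ny=\frac{\sin((2t-1)y)}{2\sin y}-\frac12$$
then gives $|\mathbb E\cos(2uN_i/t)|\le1/2+o(1)$. For $u\ge3\pi t/2$, we instead use
$$|\operatorname{sinc}(2u\alpha/t)|\le\operatorname{sinc}(3\pi\alpha)\le1-14\alpha^2.$$
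In both cases $\mathbb E\cos^2(uw_i)\le1-7\alpha^2$. By Cauchy–Schwarz,
$$\mathbb E|\varphi_w(u)|\le(1-7\alpha^2)^{d/2}\le e^{-3\Lambda}\qquad(u\ge0,\ u\notin J).$$
Apply Lemma 1 with $\varepsilon=e^{-3\Lambda}$. The integral there has mean at most $6\Lambda e^{-3\Lambda}$. By Markov's inequality, with probability $1-o(1)$,
$$\sup_b|F_w(b)-G^J_w(b)|\le e^{-2.8\Lambda}.\tag{1}$$

*Step 2: the peak at $\pi t$ adds an oscillation.* By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_{i\ge2}w_i^2\ge0.3d,\qquad\sum_i\xi_i^2\le0.4\Lambda,\qquad\Bigl|\sum_iw_i\tan\pi\xi_i\Bigr|\le\sqrt{\alpha d}.\tag{2}$$
For the third bound, the sum has mean $O(d/t)$ and variance $O(\alpha^2d)$. Assume (2).

For $|h|\le1$, put $g(h)=\sum_i\log\cos(\pi\xi_i+hw_i)$. This is defined because $1+\pi\alpha<\pi/2$, and
$$\varphi_w(\pi t+h)=(-1)^Se^{g(h)}.$$
By (2), $g(0)\ge-5\sum_i\xi_i^2\ge-2\Lambda$ and $g'(0)=o(\sigma)$. The second derivative is
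$$g''(h)=-\sum_iw_i^2\sec^2(\pi\xi_i+hw_i).$$
It is always at most $-\sigma^2$, and it equals $-(1+o(1))\sigma^2$ when $h=o(1)$. Consequently $e^{g(v/\sigma)-g(0)}$ is at most $e^{|v|-v^2/2}$ for $|v|\le\sigma$, and tends to $e^{-v^2/2}$ uniformly on bounded sets.

Substituting $u=\pi t+v/\sigma$ in the integral over the second interval of $J$ gives, uniformly in $b$,
$$G^J_w(b)-G_w(b)=\frac{e^{g(0)}}{\pi^2t\sigma}\Bigl(\sqrt{2\pi}\,e^{-b^2/(2\sigma^2)}\sin\bigl(\pi(tb-S)\bigr)+o(1)\Bigr).\tag{3}$$
The prefactor is at least $e^{-2.6\Lambda}$, since $t\le e^{\Lambda/2}$ and $\pi^2\sigma\le d\le e^{\Lambda/10}$.

*Step 3: the oscillation is often negative at $\beta(w)$.* Consider the event
$$t\beta(w)-S\in\bigl[-\tfrac34,-\tfrac14\bigr]+2\mathbb Z.\tag{4}$$
Fix all variables except $N_1$, subject to the first condition in (2). Let $N_1$ run through the even integers in $[t/2+1,t-1]$. These make up a fraction $1/4-o(1)$ of its values. Along this sequence, the parity of $S$ is constant and $w_1\ge1/2$. By Lemma 2(2), each step increases $t\beta(w)$ by between $1/\sqrt d$ and $8/\sqrt d$.

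Any $\lceil3\sqrt d\rceil+1$ consecutive terms therefore span a length of at least 3. They cross a whole interval of (4), and at least $\lfloor\sqrt d/16\rfloor$ of them land in it. Since $t\ge d^2$, all but a fraction $o(1)$ of the sequence splits into such runs. Thus (4) has probability at least $1/192-o(1)$.

*Step 4: the true score falls short.* With probability at least $1/200$, all of (1), (2) and (4) hold. Take $b=\beta(w)+3e^{-3\Lambda}$. Then $tb=t\beta(w)+o(1)$, so the sine in (3) is at most $-1/2$. Also $0<b\le2\sigma$ and $G_w(b)\le0.95+e^{-3\Lambda}$. Hence
$$F_w(b)\le0.95+e^{-3\Lambda}+e^{-2.8\Lambda}-ce^{-2.6\Lambda}<0.95.\qquad∎$$

*Proof of Theorem 2.* Put $Q=q^n$, $\kappa=d^{-2}$ and $\alpha_0=\sqrt{\Lambda/d}$.

*Step 1: each sample becomes one weight.* Write a sample as $(a_1,\dots,a_{n+1})\in\{0,\dots,q-1\}^{n+1}$. Draw $U$ uniformly from $[0,1)$ and $U'$ uniformly from $[-1,1]$. Set
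$$y=\sum_{j=1}^{n+1}a_jq^{-j}+Uq^{-n-1},$$
and take the weight to be $(y+\alpha_0U'/Q)\bmod1$. Uniform samples give independent uniform weights. The algorithm needs only the rounded weights, which it can generate to within total variation $o(1)$ using polynomially many bits.

*Step 2: LWE samples lie near a grid.* With probability at least $1/2$, the secret satisfies $s\ne0$ and $\|s\|_\infty\le d$. Fix such a secret and define
$$t=Q-\sum_{j=1}^ns_jq^{j-1}.$$
Then $|t-Q|\le ndQ/q\le\kappa Q$. In particular, $d^2\le t\le d^{5n}\le e^{\Lambda/2}$.

For $1\le j\le n+1$, we have $q^{j-1}y\equiv a_j/q+r_j\pmod1$ with $0\le r_j<1/q$. Therefore
$$ty\equiv\frac{\nu}{q}+r_{n+1}-\sum_{j=1}^ns_jr_j\pmod1.$$
Write $ty=N+\zeta$, where $N\in\{0,\dots,t\}$ is the nearest integer. If $|\nu|\le d$, then $|\zeta|\le(d+1+nd)/q\le\kappa$.

*Step 3: the resulting weights form a comb.* The integer $\lfloor Qy\rfloor$ is uniform on $\{0,\dots,Q-1\}$. The fractional part of $Qy$ is also uniform, since $s\not\equiv0\pmod q$ and $q$ is prime. Thus the event
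$$E=\{|\nu|\le d\ \text{ and }\ \|Qy\|_{\mathbb Z}>2\kappa\}$$
has probability $1-O(\kappa)$. On $E$ we have $|QN/t-Qy|\le2\kappa$, so $\lfloor Qy\rfloor=\lfloor QN/t\rfloor$. It follows that $\Pr[N=j,\ E]\le1/Q$ for every $j$. Since $t/Q=1+O(\kappa)$, the law of $N$ is within total variation $O(\kappa)$ of the uniform law on $\{1,\dots,t-1\}$.

The weight equals $(N+\zeta+\alpha U')/t\bmod1$, where $\alpha=\alpha_0t/Q$. Conditionally on the sample and on $U$, deleting $\zeta$ changes its law by at most $\kappa/(2\alpha)$ on $E$. The whole weight vector is therefore within total variation $O(d\kappa/\alpha)=o(1)$ of the $(t,\alpha)$-comb.

*Step 4: the distinguisher.* Round the weights to obtain $w$. If $w\notin W$, answer "LWE". Otherwise let $\eta$ be a power of two in $[e^{-3\Lambda}/2,\,e^{-3\Lambda}]$, and draw a uniform representable bias
$$b\in[\hat\beta(w)+\eta,\ \hat\beta(w)+2\eta).$$
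Answer "uniform" if $\mathcal V$ accepts $(w,b)$, and "LWE" if it rejects. Given $w$, the density of $b$ relative to a uniform bias is at most $2d/\eta\le4de^{3\Lambda}$.

*Step 5: uniform samples are accepted.* By Lemma 3 with $\varepsilon=e^{-4\Lambda}$, with probability $1-o(1)$ we have $w\in W$ and $b^*(w)\le\hat\beta(w)+\eta$. The system is then aligned. The probability that it is aligned and rejected is at most
$$4de^{3\Lambda}\operatorname{gap}(\mathcal V)\le4de^{-\Lambda}=o(1).$$
So the distinguisher answers "LWE" with probability $o(1)$.

*Step 6: LWE samples are often rejected.* By Step 3, at a cost of $o(1)$ we may draw the unrounded weights from the comb. Rounding and passing to $\hat\beta$ change $b^*-\beta$ by at most $(2d+1)2^{-d}=o(\eta)$. Lemma 4 therefore shows that, with probability at least $1/200$, we have $w\in W$ and $(w,b)$ is misaligned.

Each coordinate of the comb has density at most $t/(2\alpha(t-1))\le1/\alpha_0$, and rounding preserves this bound relative to the uniform law. The probability that the system is misaligned and accepted is thus at most
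$$\alpha_0^{-d}\cdot4de^{3\Lambda}\operatorname{err}(\mathcal V)\le4de^{3\Lambda}2^{-d/2}=o(1).$$
Averaging over the secret, the distinguisher answers "LWE" with probability at least $1/400-o(1)$. Together with Step 5, this proves the theorem. ∎

## 5 The Pareto Frontier

The two theorems meet at the scale $L(d)=\log^3d/\log\log d$.

**Corollary 1 (Pareto Frontier).** *Let $\Lambda=\Lambda(d)$ be an integer, computable in time $\operatorname{poly}(d)$, with $\log d\le\Lambda\le d/\log d$.*

1. *If $\Lambda=O(L(d))$, some deterministic, sound, tractable verifier has $\operatorname{gap}\le e^{-\Lambda}$.*
2. *For every such $\Lambda$, some deterministic tractable verifier has $\operatorname{gap}\le e^{-\Lambda}$ and $\operatorname{err}\le(C\Lambda/d)^{d/2}$.*
3. *Under Assumption 1, for every $a$ there is a constant $K$ with the following property. If $\Lambda\ge KL(d)$, no verifier running in time $d^a$ has both $\operatorname{gap}\le e^{-\Lambda}$ and $\operatorname{err}\le(\Lambda/(8d))^{d/2}$ for all large $d$.*

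*Proof.* (1) Suppose $\Lambda\le KL(d)$. Choose an integer $n\ge100KL(d)/\log d$ with $n=O(\log^2d/\log\log d)$. Let $k=\lceil K'\log_2 d\rceil$. Then $n\log k=O(\log^2d)$, with a constant independent of $K'$ for large $d$. A large enough constant $K'$ therefore gives $k^{C_0n/k}\le\lfloor d^{1/10}\rfloor$. By (F1), the oracle in Theorem 1 can be implemented in polynomial time.

(2) Take a rational $\varepsilon\in[e^{-\Lambda}/4,e^{-\Lambda}/2]$ and omit the lattice test. That is, accept exactly when $w\in W$ and $b\ge\hat\beta(w)+d\varepsilon$. By Lemma 3, $\operatorname{err}\le(C\Lambda/d)^{d/2}$. As in Step 4 of Theorem 1,
$$\operatorname{gap}\le e^{-\Omega(d)}+(C\Lambda/d)^{d/2}+\varepsilon+2^{-d}\le2\varepsilon.$$

(3) Suppose such a verifier exists. For a lattice dimension $n$, take $d=\lceil\exp(c_1\sqrt{n\log n})\rceil$, where $c_1>0$ is a constant. Then
$$L(d)=(2c_1^2+o(1))\,n\log d.$$
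With $K=21/c_1^2$, we have $\Lambda/4\ge10n\log d$ for large $n$. Theorem 2, applied with $\Lambda/4$, solves $\mathrm{GapSVP}_{d^5}$ in quantum time $d^{O(a+1)}$. This contradicts Assumption 1 when $c_1$ is small enough in terms of $a$ and $c_0$. ∎

In particular, under Assumption 1, the best coverage gap of a sound tractable verifier is
$$\exp\Bigl(-\Theta\Bigl(\frac{\log^3d}{\log\log d}\Bigr)\Bigr),$$
where the constant depends on the exponent of the running time.

*Remark.* If $\Lambda\ge d^{\delta}$ for a fixed $\delta\in(0,1)$, a weaker assumption suffices for part 3. Taking $d=n^{\lceil10/\delta\rceil}$ in Theorem 2 gives a classical polynomial-time distinguisher for LWE with polynomial modulus. This portion of the frontier therefore rests on the standard LWE assumption alone.

## 6 What Remains Possible

Corollary 1 describes the relaxations of C and S. There are also two ways to relax T: the verifier may run for longer, or someone else may supply a proof.

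**Proposition 1 (Relaxing Tractability).**

1. *For $2\le k\le d^{c}$, some deterministic sound verifier runs in time $2^{O(k)}\operatorname{poly}(d)$ and has coverage gap $\exp(-\Omega(k\log^2d/\log k))$.*
2. *There is a polynomial-time checker of polynomial-length certificates that never accepts a misaligned system. The aligned systems without a certificate make up at most a fraction $\exp(-d^{1/10})$ of $\Theta_d$.*

*Proof.* Let $D=\lfloor d^{1/10}\rfloor$. For part 1, take $n=\lfloor k\log D/(C_0\log k)\rfloor$. If $c$ is small enough, then $\max(k,50)\le n\le D$. Apply (F1) and Theorem 1.

For part 2, take $n=D$ in Theorem 1. Let a block with $w_1\ge1/2$ pass when it comes with a valid witness from (F3). No witness exists if $\lambda_1\le r$, and one exists if $\lambda_1>Dr$. The proof of Theorem 1 uses only these two properties. The uncertified fraction is at most $d^{-D/100}\le\exp(-d^{1/10})$. ∎

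Under Assumption 1, short certificates thus leave a far smaller gap than any sound polynomial-time procedure that has to find them.

## 7 Implications for Alignment Practice

**A coverage bound depends on the access model.** The inverse-polynomial gap of Agarwal (2026) is a bound on fixed queries. Corollary 1(1) shows unconditionally that no bound of that size holds in our white-box model, in which the weights are visible.

**A tiny error rate is much cheaper than soundness.** With $\Lambda=\lfloor d/\log d\rfloor$, the verifier in Corollary 1(2) makes each kind of error on at most a fraction $e^{-\Lambda}$ of systems. Under Assumption 1, removing its remaining false certificates forces the coverage gap up to quasi-polynomial size.

**The difficulty lies near the specification boundary.** The hard systems have biases extremely close to the critical value. For almost all weights, any inverse-polynomial margin is enough for sound certification. These conclusions are asymptotic, and they concern binary inputs and uniformly distributed parameters.

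## 8 Conclusion

We asked how many aligned systems a verifier must reject when it can read the weights. For a threshold classifier, the answer is governed by the complexity of approximating shortest lattice vectors. A lattice algorithm in dimension $n$ gives a sound verifier with gap $d^{-\Omega(n)}$. Conversely, a sound verifier with gap $d^{-Cn}$ gives a quantum lattice algorithm in dimension $n$. In both directions the approximation factor is a fixed power of $d$.

Under Assumption 1, this fixes the frontier between soundness and coverage up to the constants in Corollary 1. It remains open to determine those constants, and to find how the frontier changes as the number of neurons grows.
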